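# Linear Bandits with Non-i.i.d. Noise and Adaptive Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Abélès, Clerico, Flynn and Neu (2025) gave a deterministic algorithm with $\tilde{\mathcal O}(\sqrt T)$ regret for linear bandits with geometrically mixing noise and oblivious decision sets. They asked which adaptive choices of the decision sets can be handled. We answer this question for adversaries that choose from any known finite family of finite sets in $\mathbb R^p$. Up to a logarithmic factor, the minimax regret of deterministic policies is $T^\alpha$, where $\alpha$ is a rational number determined by the geometry of the family. A hyperplane separation condition decides whether $\alpha=1$. In all other cases $\alpha\le 1-\frac1{2p+2}$, and this is sharp for every $p\ge2$. Infinitely many rates occur: multi-armed bandits with $m\ge2$ nested sets of available arms have $\alpha=1-\frac1{2m-1}$, and an example with three arms in the plane has $\alpha=\frac47$.

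## 1 Introduction

In a linear bandit problem, an agent repeatedly selects an arm $X_t$ from a decision set and observes $Y_t=\langle\theta^\star,X_t\rangle+\varepsilon_t$. If the noise is a sub-Gaussian martingale difference sequence, a deterministic optimistic algorithm has regret $\tilde{\mathcal O}(p\sqrt T)$ in dimension $p$, even when an adversary chooses the decision sets in response to the past (Abbasi-Yadkori et al., 2011).

Abélès et al. (2025) replaced the martingale condition by a mixing condition. Their algorithm, Mixing-LinUCB, is also deterministic and retains the $\tilde{\mathcal O}(\sqrt T)$ rate under geometric mixing. However, its analysis needs the decision sets to be fixed in advance, or chosen from sufficiently old information. They suggested that some further classes of adversaries should be tractable and left the matter open.

We determine how far their guarantee can be extended when the adversary sees the whole past and is restricted to a finite family of decision sets. Our results are as follows.

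- Every family has a rational exponent $\alpha$ such that the minimax regret of deterministic policies lies between $cT^\alpha$ and $CT^\alpha\log T$. One algorithm attains the upper bound for all families (Theorem 1).
- The regret is linear exactly when a hyperplane through the origin *splits* the family. Otherwise $\alpha\le1-\frac1{2p+2}$, and equality is possible for every $p\ge2$ (Theorem 2).
- For multi-armed bandits with changing availability we compute $\alpha$ for every family. Apart from the trivial case with no choices to make, the exponents are exactly $\frac12,\frac23,\frac45,\frac67,\dots$ and $1$ (Theorem 3).
- Exponents strictly between $\frac12$ and $\frac23$ also occur (Proposition 4).

The lower bounds use noise that is uniform on $[-1,1]$ in each round and conditionally centred given everything that happened at least two rounds earlier. They apply to Mixing-LinUCB with any delay and any confidence sets.

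The difficulty is that the adversary can correlate the decision set with the predictable part of the noise. An agent that follows one decision rule for a long time learns the average reward of that rule. It cannot attribute this average to individual decision sets, and the adversary controls the weights in the average. A large effect on a rare set can therefore be cancelled by a small effect on a frequent one. The small effect can be concealed in the same way, and the resulting cascades produce the new exponents.

The closest earlier lower bound is due to Krishnamurthy et al. (2018), who show that deterministic policies have linear regret under an arbitrary additive confounder. Zierahn et al. (2026) make a similar observation for best-arm identification. Those confounders are not subject to a mixing condition, and they defeat the agent on a single decision set, for which our exponent is $\frac12$. Krishnamurthy et al. also obtain $\tilde{\mathcal O}(p\sqrt T)$ regret for bounded noise by private randomisation. Our lower bounds therefore concern deterministic policies specifically, which is the class studied by Abélès et al. The exploitation of a predictable design goes back to the work of Blackwell and Hodges (1957) on selection bias.

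Mixing rewards on a fixed set of arms are studied by Zadorozhnyi et al. (2019) and Khaleghi (2024). Buyukkalayci et al. (2026) and Jin (2026) treat dependence and adaptivity in the decision sets. Our question concerns the interaction between the decision sets and the noise.

Our classification is analogous to those for finite partial monitoring (Bartók et al., 2014) and finite-action linear partial monitoring (Kirschner et al., 2020), where only the exponents $0,\frac12,\frac23,1$ arise. The quantity that determines $\alpha$ is a two-point modulus, in the spirit of Donoho and Liu (1991) and Foster et al. (2021). Our algorithm borrows regret balancing from Abbasi-Yadkori et al. (2020) and count doubling from Jaksch et al. (2010).

**Notation.** We write $\mathcal B(r)$ for the closed centred Euclidean ball of radius $r$ in $\mathbb R^p$, $e_1,\dots,e_p$ for the standard basis, and $[m]=\{1,\dots,m\}$. For $N\in[0,\infty)^m$, let $|N|=\sum_iN_i$. A variable $Z$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{uZ}\le e^{u^2\sigma^2/2}$ for all real $u$. Constants $c,C>0$ may depend on the family of decision sets and on the mixing coefficients, but never on $T$.

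## 2 Preliminaries on linear bandits with mixing noise

Fix a horizon $T\ge2$ and a family $\mathfrak A=\{A_1,\dots,A_m\}$ of distinct, non-empty, finite subsets of $\mathcal B(1)$. Both are known to the agent. We assume that some $A_i$ has at least two arms, since otherwise the regret is zero. The unknown parameter is $\theta^\star\in\mathcal B(1)$.

Let $H_t=(I_s,X_s,Y_s)_{s\le t}$ denote the history. In round $t$:

1. the adversary chooses $I_t\in[m]$ as a measurable function of $H_{t-1}$;
2. the agent chooses $X_t\in A_{I_t}$ as a measurable function of $(H_{t-1},I_t)$;
3. the agent observes $Y_t=\langle\theta^\star,X_t\rangle+\varepsilon_t$.

With $\Delta_i(\theta,x)=\max_{y\in A_i}\langle\theta,y-x\rangle$, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{I_t}(\theta^\star,X_t).$$

We use the noise model of Abélès et al. (2025). Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$, with $\mathcal F_t$ trivial for $t\le0$. Let $\phi=(\phi_d)_{d\ge1}$ be known, non-negative and non-increasing.

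**Assumption 1 (Mixing sub-Gaussianity).** The variables $\varepsilon_t$ are centred and identically distributed. For all $t,d\ge1$, we have $|\mathbb E[\varepsilon_t|\mathcal F_{t-d}]|\le\phi_d$, and $\varepsilon_t-\mathbb E[\varepsilon_t|\mathcal F_{t-d}]$ is $1$-sub-Gaussian conditionally on $\mathcal F_{t-d}$.

Throughout, we suppose that
$$\phi_1>0\qquad\text{and}\qquad\sigma_\phi:=1+\sum_{j\ge0}2^{(j+1)/2}\phi_{2^j}<\infty.\tag{1}$$
The first condition says that the model is larger than the martingale model. The second covers geometric mixing, and algebraic mixing $\phi_d=Cd^{-r}$ with $r>1/2$.

The minimax regret is $\mathcal R_T=\inf\sup\mathbb E\,\mathrm{Reg}(T)$. The infimum is over deterministic policies as in step 2. The supremum is over parameters, adversaries and noise laws satisfying Assumption 1.

## 3 Linear bandits with adaptive decision sets

A *rule* is an element $\pi=(\pi_1,\dots,\pi_m)$ of $\Pi=A_1\times\dots\times A_m$. It specifies one arm for each decision set. Before every round, a deterministic policy has in effect committed to a rule, and the adversary can compute it.

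Suppose that the parameter is either $\theta+w$ or $\theta-w$. The larger of the two possible gaps of an arm $x\in A_i$ is
$$\Gamma_i(x)=\max_\pm\Delta_i(\theta\pm w,x)=\max_{y\in A_i}\big\{\langle\theta,y-x\rangle+|\langle w,y-x\rangle|\big\}.$$
For $\theta,w\in\mathcal B(1)$ we have $0\le\Gamma_i(x)\le4$.

We call $N\in[0,\infty)^m$ a *hidden schedule* for $(\pi,w)$ if
$$|N|\le T\qquad\text{and}\qquad\Big|\sum_iN_i\langle w,\pi_i\rangle\Big|\le\sqrt{|N|}.\tag{2}$$
Informally, if each $A_i$ is offered $N_i$ times, then the total reward of $\pi$ does not distinguish the two parameters. We define
$$V(\pi;\theta,w)=\max_{N\text{ hidden}}\sum_iN_i\Gamma_i(\pi_i),\qquad D(T)=\sup_{\theta,w\in\mathcal B(1)}\ \min_{\pi\in\Pi}V(\pi;\theta,w).$$

**Proposition 1.** *There is a rational number $\alpha=\alpha(\mathfrak A)\in[\frac12,1]$ such that $D(T)/T^\alpha$ converges to a finite positive limit as $T\to\infty$.*

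*Proof.* Regard $T\ge1$ as a real variable. Clearly $D(T)\le4T$. Take distinct arms $x,y$ in some $A_k$, and set $\theta=0$ and $w=(x-y)/(2\sqrt T)$. For every rule, the schedule that puts mass $T$ on $k$ is hidden, and $\Gamma_k(\pi_k)\ge\frac12\langle w,x-y\rangle$. Hence $D(T)\ge c\sqrt T$.

The graph of $D$ is defined by a first-order formula in polynomial inequalities, so $D$ is semialgebraic by the Tarski–Seidenberg theorem. Every positive semialgebraic function on $[1,\infty)$ is asymptotic to a positive multiple of a rational power (Bochnak et al., 1998; van den Dries and Miller, 1996). ∎

Our algorithm records, for each rule, how often each set was offered and the total reward received. It then follows the rule whose past regret has the smallest upper confidence bound. Let
$$J=1+m(1+\log_2T),\qquad\beta=\sigma_\phi\sqrt{2J\log(2T^3)}.$$

> **Algorithm 1 (Mixing-Balance).** For every $\pi\in\Pi$, initialise $N^\pi=0\in\mathbb R^m$ and $Q^\pi=0$. Write
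> $$v^\pi=\sum_iN_i^\pi\pi_i,\qquad G^\pi(\theta)=\sum_iN_i^\pi\Delta_i(\theta,\pi_i).$$
> Repeat the following epoch until $T$ rounds have been played.
>
> 1. Form $\mathcal C=\{\theta\in\mathcal B(1):|Q^\pi-\langle\theta,v^\pi\rangle|\le\beta\sqrt{|N^\pi|}\text{ for all }\pi\in\Pi\}$.
> 2. Choose $\pi$ minimising $\max_{\theta\in\mathcal C}G^\pi(\theta)$. Break ties, or choose when $\mathcal C=\emptyset$, by a fixed order.
> 3. In each round, play $X_t=\pi_{I_t}$, add $1$ to $N^\pi_{I_t}$, and add $Y_t$ to $Q^\pi$. End the epoch when the count just increased belongs to $\{1,2,4,\dots\}$.

**Theorem 1.** *Let $\phi$ satisfy (1), and let $\alpha=\alpha(\mathfrak A)$. For all sufficiently large $T$,*
$$c\,T^\alpha\le\mathcal R_T\le C\,T^\alpha\log T.$$
*Mixing-Balance attains the upper bound. The lower bound holds with noise that is uniform on $[-1,1]$ in every round and satisfies $\mathbb E[\varepsilon_t|\mathcal F_{t-2}]=0$.*

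In particular, the exponent is the same for all mixing rates allowed by (1). We prove Theorem 1 in Section 4 and compute exponents in Section 5. Proofs of the lemmas are in the appendix.

## 4 Constructing the confidence sequence and the adversary

### 4.1 Confidence sequence under adaptive decision sets

The only property of the noise that we need is control of its sums over intervals. The next lemma is a mixingale bound of the kind proved by Peligrad et al. (2007) and used for bandits by Zadorozhnyi et al. (2019).

**Lemma 1.** *Under Assumption 1, with probability at least $1-1/T$, every interval $K\subseteq[T]$ satisfies*
$$\Big|\sum_{t\in K}\varepsilon_t\Big|\le\sigma_\phi\sqrt{2|K|\log(2T^3)}.$$

We work on this event. Each completed epoch of a rule ends when one of its $m$ counts reaches a new power of two. Thus the rounds in which the rule is used form at most $J$ intervals. By Cauchy–Schwarz, $|Q^\pi-\langle\theta^\star,v^\pi\rangle|\le\beta\sqrt{|N^\pi|}$ at all times. Hence $\theta^\star\in\mathcal C$ in every epoch.

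Different rules may have different worst parameters in $\mathcal C$. The following lemma reduces them all to a single direction.

**Lemma 2.** *Let $W\subseteq\mathbb R^p$ be non-empty, compact, convex and symmetric about the origin, and let $E\subseteq\mathbb R^p$ be finite and non-empty. There is $w\in W$ such that $|\langle u,e\rangle|\le2|E|^2|\langle w,e\rangle|$ for all $u\in W$ and $e\in E$.*

At the start of an epoch, apply Lemma 2 with
$$E=\bigcup_i(A_i-A_i),\qquad W=\big\{u\in\mathcal B(2):|\langle u,v^\pi\rangle|\le2\beta\sqrt{|N^\pi|}\text{ for all }\pi\big\}.$$
Set $\kappa=2|E|^2$, $\theta'=\theta^\star/(2\beta\kappa)$ and $w'=w/(2\beta)$. Both $\theta'$ and $w'$ lie in $\mathcal B(1)$, and each $N^\pi$ is hidden for $(\pi,w')$.

Since $\mathcal C-\theta^\star\subseteq W$, every $\theta\in\mathcal C$ and $x\in A_i$ satisfy
$$\Delta_i(\theta,x)\le\max_{y\in A_i}\big\{\langle\theta^\star,y-x\rangle+\kappa|\langle w,y-x\rangle|\big\}=2\beta\kappa\,\Gamma_i(x),$$
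where $\Gamma_i$ is computed from $(\theta',w')$. The rule $\pi$ chosen for the epoch therefore satisfies
$$G^\pi(\theta^\star)\le\min_{\pi'}\max_{\theta\in\mathcal C}G^{\pi'}(\theta)\le2\beta\kappa\min_{\pi'}V(\pi';\theta',w')\le2\beta\kappa D(T).$$

During an epoch, a count $n$ grows to at most $2n+1$. Looking at the last epoch of each rule, we find that $G^\pi(\theta^\star)\le4\beta\kappa D(T)+2m$ at time $T$. The regret is the sum of these quantities over $\pi$. The complement of the event in Lemma 1 contributes at most $2$ to its expectation. We have proved the following bound.

**Proposition 2.** *Against every adversary, Mixing-Balance satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le|\Pi|\big(4\beta\kappa D(T)+2m\big)+2.$$

The argument is pathwise on the event of Lemma 1, so it also covers an adversary that sees all the noise in advance.

### 4.2 A matching adversary

Fix a deterministic policy, and suppose that $R=D(T)/2\ge4$. Choose $\theta,w\in\mathcal B(1)$ such that every rule $\pi$ has a hidden schedule $M^\pi$ with $\sum_iM_i^\pi\Gamma_i(\pi_i)\ge R$. Define
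$$n^\pi=|M^\pi|,\qquad q^\pi=\frac{M^\pi}{n^\pi},\qquad s^\pi=\sum_iq_i^\pi\langle w,\pi_i\rangle,\qquad r_\pm^\pi=\sum_iq_i^\pi\Delta_i(\theta\pm w,\pi_i).$$
From (2) and $\Gamma_i\le4$ we get
$$1\le n^\pi\le T,\qquad(s^\pi)^2\le\frac1{n^\pi},\qquad r_+^\pi+r_-^\pi\ge\frac R{n^\pi}.\tag{3}$$

Let $\lambda=\min(\phi_1,1)/8$ and $\theta_\pm=\lambda(\theta\pm w)\in\mathcal B(1)$. Let $\pi^{(t)}$ be the rule whose $i$-th entry is the arm that the policy would choose after $H_{t-1}$ if $I_t=i$. Put $s_1=\langle w,X_1\rangle$ and $s_t=s^{\pi^{(t)}}$ for $t\ge2$.

Given an adversary, define two laws $\mathbb P_\pm$ on histories by
$$Y_t=\lambda\langle\theta,X_t\rangle+S_tZ_t.\tag{4}$$
Here, conditionally on $H_{t-1}$, the variable $Z_t$ is uniform on $(0,\frac12)$, and $S_t$ is an independent random sign with mean $\pm4\lambda s_t\in[-\frac12,\frac12]$.

We want the adversary to respond to a rule $\pi$ by drawing a set from $q^\pi$. It can extract the randomness for this draw from the previous reward, even though the policy also sees that reward.

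**Lemma 3.** *There is an adversary with $I_1=1$ such that, under both $\mathbb P_+$ and $\mathbb P_-$ and for every $t\ge2$, the conditional law of $I_t$ given $(H_{t-2},\pi^{(t)})$ is $q^{\pi^{(t)}}$.*

We use this adversary from now on.

**The noise is mixing.** Under $\mathbb P_\pm$, with $\theta^\star=\theta_\pm$, the noise is $\varepsilon_t=S_tZ_t\mp\lambda\langle w,X_t\rangle$. It lies in $[-1,1]$ and has a density $f_t\le\frac32$. The history and the noise determine each other, so $\sigma(H_t)=\mathcal F_t$. In particular, sampling the noise in advance from its law and then running the protocol reproduces $\mathbb P_\pm$. Moreover,
$$\mathbb E_\pm[\varepsilon_t|\mathcal F_{t-1}]=\pm\lambda\big(s_t-\langle w,X_t\rangle\big).$$
This has absolute value at most $2\lambda\le\phi_1$, and it vanishes for $t=1$. For $t\ge2$, Lemma 3 shows that its conditional mean given $(H_{t-2},\pi^{(t)})$ is zero. Thus $\mathbb E_\pm[\varepsilon_t|\mathcal F_{t-2}]=0$ for all $t$.

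**The regret is large.** Let $\rho$ be the first $t\ge2$ for which $\sum_{u=2}^t1/n^{\pi^{(u)}}\ge\frac12$. This is a stopping time, and $\rho\le T$ by (3). Set $L_\pm=\sum_{t=2}^\rho r_\pm^{\pi^{(t)}}$. By (3), $L_++L_-\ge R/2$ on every history. Since gaps are non-negative, Lemma 3 gives
$$\mathbb E_\pm\mathrm{Reg}(T)\ge\lambda\,\mathbb E_\pm\sum_{t=2}^Tr_\pm^{\pi^{(t)}}\ge\lambda\,\mathbb E_\pm L_\pm.$$

The KL divergence between random signs with means $\mu$ and $-\mu$ is $\mu\log\frac{1+\mu}{1-\mu}$, which is at most $3\mu^2$ for $|\mu|\le\frac12$. Round $t$ therefore contributes at most $s_t^2$. By the chain rule and (3), the divergence between the two laws of $H_\rho$ is at most
$$1+\mathbb E_+\sum_{t=2}^\rho\frac1{n^{\pi^{(t)}}}\le1+\frac32<3.$$
The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $F=\{L_+\ge R/4\}$ it yields
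$$\mathbb E_+L_++\mathbb E_-L_-\ge\frac R4\big(\mathbb P_+(F)+\mathbb P_-(F^c)\big)\ge\frac R{8e^3}.$$
So for one of the two signs the expected regret is at least $\lambda R/(16e^3)$. Fix this sign.

**Equalising the marginals.** With probability $\frac13$, use the noise sequence just constructed. Otherwise, use independent variables with densities $\frac34-\frac12f_t$ on $[-1,1]$. These are centred probability densities, and every marginal of the mixture is uniform on $[-1,1]$.

The bounds on the conditional means hold given the branch, so they hold for the mixture by the tower property. Conditional sub-Gaussianity follows from Hoeffding's lemma. The mixture thus satisfies Assumption 1, and it retains at least a third of the expected regret. This proves the following result.

**Proposition 3.** *If $D(T)\ge8$, then $\mathcal R_T\ge\lambda D(T)/(96e^3)$, where $\lambda=\min(\phi_1,1)/8$.*

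Since $\beta=\mathcal O(\log T)$, Theorem 1 follows from Propositions 1, 2 and 3.

## 5 Regret exponents for families of decision sets

It remains to evaluate $D(T)$, which is a geometric problem. For fixed $(\theta,w)$, we write $V(\pi)=V(\pi;\theta,w)$ and call $\omega_i=\langle w,\pi_i\rangle$ the *signal* of $\pi$ on $A_i$.

Dividing $(\theta,w)$ by a number $L\ge1$ keeps hidden schedules hidden and divides each $\Gamma_i$ by $L$. For lower bounds on $\alpha$, we may therefore use any $\theta,w$ whose norms are bounded independently of $T$. Three kinds of schedule will suffice.

**Lemma 4.** *Fix a rule and an index $k$, and read $1/0$ as $\infty$. There is a hidden schedule with*

- *(a) $N_k=\min(T,\omega_k^{-2})$;*
- *(b) $N_k\ge\frac T2\min(1,|\omega_j/\omega_k|)$, if $\omega_j\omega_k<0$;*
- *(c) $N_k=\min(T,\sqrt T/|\omega_k|)$, if $\omega_j=0$ for some $j\ne k$.*

For upper bounds, call an arm of $A_i$ *greedy* if it maximises $\langle\theta,x\rangle$, and *optimistic* if it maximises $\langle\theta,x\rangle+|\langle w,x\rangle|$.

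**Lemma 5.** *Let $\theta,w\in\mathcal B(1)$, $a\ge0$ and $b>0$.*

- *(a) If $\pi$ plays the same arm $x$ on every set and $\langle w,x\rangle\neq0$, then $V(\pi)\le\langle w,x\rangle^{-2}\max_i\Gamma_i(x)$.*
- *(b) Let $P\subseteq[m]$. Suppose that the signals $\omega_i$, $i\in P$, have a common sign and absolute value at least $b$. Suppose also that, for $i\notin P$, the arm $\pi_i$ is greedy and $|\langle w,\cdot\rangle|\le a$ on $A_i$. Then $V(\pi)\le2aT+4(aT+\sqrt T)/b$.*
- *(c) If every $\pi_i$ is optimistic and $|\omega_i|\le a$ for all but at most one $i$, then $V(\pi)\le4aT+2\sqrt T$.*

### 5.1 Families with sublinear regret

We say that $w\in\mathbb R^p$ *splits* $\mathfrak A$ if both of the following hold:

- (i) there are sets $A_i$ and $A_j$, neither contained in $w^\perp$, with $\langle w,\cdot\rangle\ge0$ on $A_i$ and $\langle w,\cdot\rangle\le0$ on $A_j$;
- (ii) $\langle w,\cdot\rangle$ is non-constant on some $A_k$.

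Condition (ii) only says that $w$ is relevant to some decision. It follows from (i) whenever the differences between arms of a common set span $\mathbb R^p$.

**Theorem 2.** *If some vector splits $\mathfrak A$, then $\alpha(\mathfrak A)=1$. Otherwise,*
$$\alpha(\mathfrak A)\le1-\frac1{2p+2}.$$
*For every $p\ge2$, equality holds for a family whose sets have at most two arms.*

*Proof.* **Split families.** Let $w$ split $\mathfrak A$, with indices $i,j,k$ as above, and take $\theta=0$. On any set $A_l$ where $\langle w,\cdot\rangle$ is non-constant, every arm has $\Gamma_l>0$.

Fix a rule. If $\omega_l=0$ for some $l\in\{i,j,k\}$, then $\langle w,\cdot\rangle$ is non-constant on $A_l$, and Lemma 4(a) gives $N_l=T$. Otherwise $\omega_i>0>\omega_j$, and one of these has the sign opposite to $\omega_k$. Lemma 4(b) then gives $N_k\ge cT$. As there are finitely many rules, $D(T)\ge cT$.

**Families that are not split.** Fix $\theta,w\in\mathcal B(1)$ and let $\eta=T^{-1/(2p+2)}$. For $j=0,\dots,p+1$, let $L_j$ be the span of the arms $x\in\bigcup_iA_i$ with $|\langle w,x\rangle|\le\eta^j$. These are $p+2$ nested subspaces of $\mathbb R^p$, so $L_j=L_{j+1}=:L$ for some $j\le p$.

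Write $w=w_L+w_0$ with $w_L\in L$ and $w_0\perp L$. The space $L$ has a basis of arms on which $|\langle w,\cdot\rangle|\le\eta^{j+1}$. There are finitely many linearly independent sets of arms, so $\|w_L\|_2\le C\eta^{j+1}$, with $C$ depending only on $\mathfrak A$. Once $T$ is large enough that $C\eta\le1$, the arms fall into two classes:

- if $x\in L$, then $\langle w_0,x\rangle=0$ and $|\langle w,x\rangle|\le C\eta^{j+1}$;
- if $x\notin L$, then $|\langle w,x\rangle|>\eta^j$, and $\langle w_0,x\rangle$ is non-zero with the same sign as $\langle w,x\rangle$.

By hypothesis, $w_0$ does not split $\mathfrak A$. If (ii) fails for $w_0$, then every greedy arm has $\Gamma_i\le2\|w_L\|_2$, so a greedy rule has $V(\pi)\le2C\eta T$.

If (i) fails, then after replacing $w$ by $-w$ if necessary, every set not contained in $L$ has an arm with $\langle w_0,x\rangle>0$, and hence with $\langle w,x\rangle>\eta^j$. Choose these arms, and choose greedy arms on the remaining sets. Apply Lemma 5(b) with $a=C\eta^{j+1}$ and $b=\eta^j$. Since $\sqrt T=\eta^{p+1}T$, it gives $V(\pi)\le(6C+4)\eta T$. Thus $D(T)=\mathcal O(\eta T)$.

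**Sharpness.** Let $h=(e_p-e_1)/2$ and consider the family
$$\{0\},\quad\{\pm e_1\},\ \dots,\ \{\pm e_p\},\quad\{e_p\},\quad\{\pm h\}.$$
Condition (i) requires two distinct sets that are not symmetric about the origin, so this family is not split.

With $\eta=T^{-1/(2p+2)}\le\frac12$, take $\theta=-\sum_je_j$ and $w=\sum_j\eta^{p+1-j}e_j$. Choosing $e_j$ from $\{\pm e_j\}$ has $\Gamma\ge2$. Also $\langle\theta,h\rangle=0$ and $\langle w,h\rangle\in[\eta/4,\eta/2]$, so both arms of $\{\pm h\}$ have $\Gamma\ge\eta/2$.

Suppose that a rule chooses $-e_p$ from $\{\pm e_p\}$. It then has signal $-\eta$ on that set and signal $\eta$ on $\{e_p\}$. By Lemma 4(b), some hidden schedule puts mass at least $T/2$ on $\{\pm h\}$, so $V(\pi)\ge\eta T/4$.

For any other rule, let $j$ be the smallest index at which it chooses $e_j$ from $\{\pm e_j\}$. If $j>1$, apply Lemma 4(b) using the arm $-e_{j-1}$. If $j=1$, apply Lemma 4(c) using the set $\{0\}$, and note that $\sqrt T/\eta^p=\eta T$. In both cases $\{\pm e_j\}$ receives mass at least $\eta T/2$, so $V(\pi)\ge\eta T$. Hence $D(T)\ge c\eta T$. ∎

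### 5.2 Multi-armed bandits with changing availability

When each $A_i$ is a subset of $\{e_1,\dots,e_p\}$, the problem is a sleeping bandit (Kleinberg et al., 2010). Here the exponent depends only on whether the sets are nested and on their number.

**Theorem 3.** *Suppose that $A_i\subseteq\{e_1,\dots,e_p\}$ for all $i$. Then*
$$\alpha(\mathfrak A)=\begin{cases}\frac12&\text{if }m=1,\\[2pt]1-\frac1{2m-1}&\text{if }m\ge2\text{ and }\mathfrak A\text{ is totally ordered by inclusion},\\[2pt]1&\text{otherwise.}\end{cases}$$

*Proof.* For $m=1$, apply Lemma 5(c) with $a=0$, together with Proposition 1.

Suppose that $A_i$ and $A_j$ are incomparable. Choose $w$ to be zero on $A_i\cap A_j$, positive on $A_i\setminus A_j$ and negative on $A_j\setminus A_i$, with distinct values on all coordinates outside $A_i\cap A_j$. Then (i) holds. If the intersection is non-empty, (ii) holds for $A_i$. If it is empty, (ii) holds for any set with two arms. Theorem 2 gives $\alpha=1$.

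Now let $A_1\subsetneq\dots\subsetneq A_m$ with $m\ge2$. Set $\eta=T^{-1/(2m-1)}$, so that $\eta T=\eta^{-2(m-1)}$.

**Lower bound.** Pick $x_j\in A_j\setminus A_{j-1}$, where $A_0=\emptyset$. Define
$$\langle\theta,x_j\rangle=\min(j,m-1),\qquad\langle w,x_j\rangle=(-\eta)^{m-j},$$
and let both vectors vanish on the other coordinates.

For $i<m$, every arm of $A_i$ other than $x_i$ has $\Gamma_i\ge1$. Every arm of $A_m$ has $\Gamma_m\ge1$ as well. Indeed, $x_{m-1}$ and $x_m$ tie under $\theta$ and differ by $1+\eta$ under $w$, while all other arms are worse by at least $1$ under $\theta$.

Given a rule, let $k$ be the first index with $\pi_k\ne x_k$, or let $k=m$ if there is none. Then $\Gamma_k(\pi_k)\ge1$. There are two cases.

- If $\pi_k=x_j$ for some $2\le j\le k$, then $\pi_{j-1}=x_{j-1}$ and $\omega_{j-1}=-\eta\,\omega_k$. Lemma 4(b) gives $N_k\ge\eta T/2$.
- Otherwise $|\omega_k|\le\eta^{m-1}$, and Lemma 4(a) gives $N_k\ge\eta T$.

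Hence $D(T)\ge c\eta T$.

**Upper bound.** Fix $\theta,w\in\mathcal B(1)$ and let $U_j=\max_{x\in A_j}|\langle w,x\rangle|$. If $U_{m-1}\le\eta$, then Lemma 5(c) gives a rule with $V(\pi)\le4\eta T+2\sqrt T\le6\eta T$.

Otherwise, let $j\le m-1$ be the first index with $U_j>\eta^{m-j}$, and let $x\in A_j$ attain $U_j$. Play $x$ on $A_j,\dots,A_m$ and play greedily on the smaller sets. If $j=1$, Lemma 5(a) gives $V(\pi)\le4\eta T$. If $j\ge2$, apply Lemma 5(b) with $a=\eta^{m-j+1}$ and $b=\eta^{m-j}$. Since $\sqrt T/b\le\eta^{3/2}T$, it gives $V(\pi)\le10\eta T$. ∎

For example, a two-armed bandit in which one arm can be withdrawn has exponent $\frac23$. If either arm can be withdrawn, the minimax regret is linear. Under geometric mixing and oblivious availability, Mixing-LinUCB has regret $\tilde{\mathcal O}(\sqrt T)$ in both cases.

### 5.3 An exponent between 1/2 and 2/3

The exponents below $1$ found so far all have the form $1-1/k$. Other values already appear when two arms are always available and a combination of them is sometimes offered.

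**Proposition 4.** *Let $p=2$ and $z=\frac23(e_1+e_2)$. The family consisting of $A_1=\{e_1,e_2\}$ and $A_2=\{e_1,e_2,z\}$ has $\alpha=\frac47$.*

The proof is in Appendix A.5. In the hardest instance, the agent has three options:

- accept regret of order $T^{-3/7}$ per round and receive no information;
- detect a signal of order $T^{-3/7}$ at a cost of order $T^{-2/7}$ per round;
- detect a signal of order $T^{-2/7}$ at a constant cost per round.

Each option costs order $T^{4/7}$ in total.

## 6 Conclusion

The obliviousness assumption of Abélès et al. (2025) cannot be removed for deterministic policies, however quickly the noise mixes beyond the first lag. For finite families of decision sets, the modulus $D(T)$ gives the cost of removing it up to a logarithmic factor.

Several questions remain. We do not know which rational numbers occur as exponents, or whether any exponent lies strictly between $\frac12$ and $\frac47$. Our bounds concern the dependence on $T$. Mixing-Balance enumerates all rules, so its running time and the constants in its guarantee can be exponential in the number of sets. Finally, our lower-bound noise has identical marginals, as the model requires, but it need not be strictly stationary. Strict stationarity might lead to a different classification.

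## A Technical appendices

### A.1 Proof of Lemma 1

Let $\mu_{t,j}=\mathbb E[\varepsilon_t|\mathcal F_{t-2^j}]$, which vanishes when $2^j\ge t$. Then
$$\varepsilon_t=(\varepsilon_t-\mu_{t,0})+\sum_{j\ge0}(\mu_{t,j}-\mu_{t,j+1}).$$
Fix an interval $K$ of length $n$. By Assumption 1, the sum over $K$ of the first term is $\sqrt n$-sub-Gaussian.

Conditionally on $\mathcal F_{t-2^{j+1}}$, the variable $\mu_{t,j}-\mu_{t,j+1}$ is centred and lies in an interval of length $2\phi_{2^j}$. Split $K$ into residue classes modulo $2^{j+1}$, with sizes $n_l$. Within each class these variables are martingale differences, so their sum is $\phi_{2^j}\sqrt{n_l}$-sub-Gaussian by Hoeffding's lemma.

By Hölder's inequality, sub-Gaussian parameters are subadditive under arbitrary dependence. Since $\sum_l\sqrt{n_l}\le\sqrt{2^{j+1}n}$, the sum $\sum_{t\in K}\varepsilon_t$ is $\sigma_\phi\sqrt n$-sub-Gaussian. The claimed bound therefore fails for $K$ with probability at most $T^{-3}$. A union bound over at most $T^2$ intervals completes the proof. ∎

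### A.2 Proof of Lemma 2

Let $n=|E|$. For each $e\in E$, choose $u_e\in W$ attaining $b_e=\max_{u\in W}|\langle u,e\rangle|$. Let $(\xi_e)_{e\in E}$ be independent and uniform on $[-1,1]$, and put $w=\frac1n\sum_e\xi_eu_e$. Convexity and symmetry give $w\in W$.

Fix $e$ with $b_e>0$. Given all the variables except $\xi_e$, the value $\langle w,e\rangle$ is uniform on an interval of length $2b_e/n$. Hence
$$\mathbb P\Big(|\langle w,e\rangle|<\frac{b_e}{2n^2}\Big)\le\frac1{2n}.$$
With probability at least $\frac12$ none of these events occurs, and then $w$ has the required property. ∎

### A.3 Proof of Lemma 3

We define the adversary recursively. Fix $t\ge2$ and condition on $H_{t-2}$, which determines $I_{t-1}$ and $X_{t-1}$. By (4), the reward $Y_{t-1}$ and the pair $(S_{t-1},Z_{t-1})$ determine each other, in the same way under both laws. We can therefore write $\pi^{(t)}=\psi(S_{t-1},Z_{t-1})$ for a measurable map $\psi$ with values in $\Pi$.

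Partition $(0,\frac12)$ into finitely many measurable classes according to the value of the pair $(\psi(1,z),\psi(-1,z))$. Let $K$ be the class containing $Z_{t-1}$. It has positive Lebesgue measure almost surely. Set
$$U=\frac{\mathrm{Leb}(K\cap(0,Z_{t-1}])}{\mathrm{Leb}(K)},\qquad I_t=\min\Big\{i:\sum_{j\le i}q_j^{\pi^{(t)}}\ge U\Big\}.$$
By Fubini's theorem, $I_t$ is a measurable function of $H_{t-1}$. On histories where these expressions are undefined, set $I_t=1$.

Under either law, $Z_{t-1}$ is uniform and independent of $S_{t-1}$ given $H_{t-2}$. Conditionally on $(H_{t-2},S_{t-1},K)$, it is therefore uniform on $K$, which makes $U$ uniform on $[0,1]$. The triple $(H_{t-2},S_{t-1},K)$ determines $\pi^{(t)}$, so $I_t$ has conditional law $q^{\pi^{(t)}}$ given this triple. The tower property gives the claim. ∎

### A.4 Proof of Lemma 4 and Lemma 5

For Lemma 4, set all unspecified entries of $N$ to zero.

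- In (a), the stated value satisfies $N_k|\omega_k|\le\sqrt{N_k}$.
- In (b), take $N_k=T|\omega_j|/(|\omega_j|+|\omega_k|)$ and $N_j=T-N_k$. Then $\sum_iN_i\omega_i=0$.
- In (c), take the stated $N_k$ and $N_j=T-N_k$. Then $|N|=T$ and $N_k|\omega_k|\le\sqrt T$.

For Lemma 5, let $N$ be any hidden schedule.

In (a), condition (2) gives $|N|\le\langle w,x\rangle^{-2}$.

In (b), condition (2) gives $b\sum_{i\in P}N_i\le aT+\sqrt T$. We have $\Gamma_i(\pi_i)\le4$ for $i\in P$, and greediness gives $\Gamma_i(\pi_i)\le2a$ for $i\notin P$.

In (c), optimism gives $\langle\theta,y-\pi_i\rangle+|\langle w,y\rangle|\le|\omega_i|$ for all $y\in A_i$, so $\Gamma_i(\pi_i)\le2|\omega_i|$. If $k$ is the exceptional index, (2) gives $N_k|\omega_k|\le aT+\sqrt T$. Therefore $\sum_iN_i\Gamma_i(\pi_i)\le2(2aT+\sqrt T)$. ∎

### A.5 Proof of Proposition 4

Let $\eta=T^{-3/7}$ and $g=T^{-2/7}$, so that
$$\eta T=g\eta^{-2}=g^{-2}=T^{4/7}.$$

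**Lower bound.** Take $\theta=(2,1)$ and $w=(-\eta,g)$. The arm $e_2$ has $\Gamma_i\ge1$ in both sets. The arms $e_1$ and $z$ tie under $\theta$, and $\langle w,z-e_1\rangle\ge2g/3$, so both have $\Gamma_2\ge2g/3$. Also $0<\langle w,z\rangle<g$.

- A rule that uses $e_2$ has $V(\pi)\ge g^{-2}$, by Lemma 4(a).
- The rule $(e_1,e_1)$ has $V(\pi)\ge\frac23g\eta^{-2}$, by Lemma 4(a) with $k=2$.
- For the rule $(e_1,z)$, Lemma 4(b) gives $N_2\ge\eta T/(2g)$, so $V(\pi)\ge\eta T/3$.

Thus $D(T)\ge cT^{4/7}$.

**Upper bound.** Fix $\theta,w\in\mathcal B(1)$. By symmetry, assume that $M:=|w_1|\ge|w_2|$. If $M\ge g$, then Lemma 5(a) gives $V(\pi)\le4g^{-2}$ for $\pi=(e_1,e_1)$. We may therefore assume that $M<g$.

Let $x$ be an optimistic arm of $A_1$. If $|\langle w,x\rangle|\le\eta$, then Lemma 5(c) gives a rule with $V(\pi)\le4\eta T+2\sqrt T$. So assume also that $|\langle w,x\rangle|>\eta$.

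Suppose first that $\Gamma_2(z)>0$. For both $y\in A_1$ we have $|\langle w,y-z\rangle|\le M<g$. Hence some $y\in A_1$ satisfies $\langle\theta,z-y\rangle<g$. Optimism gives $\langle\theta,y-x\rangle\le g$ and $\Gamma_1(x)\le2g$. It follows that $\langle\theta,z-x\rangle\le2g$ and $\Gamma_2(x)\le3g$. By Lemma 5(a), the rule $(x,x)$ has $V(\pi)\le3g\eta^{-2}$.

Suppose finally that $\Gamma_2(z)=0$. If $\Gamma_1(e_2)=0$, the rule $(e_2,z)$ has $V(\pi)=0$. Otherwise $\langle\theta,e_2-e_1\rangle<|w_1-w_2|\le2M$, so $\Gamma_1(e_1)\le4M$. The signal $\langle w,z\rangle=\frac23(w_1+w_2)$ is zero or has the sign of $w_1$. Every hidden schedule for the rule $(e_1,z)$ therefore satisfies $N_1M\le\sqrt T$, and this rule has $V(\pi)\le4\sqrt T$.

In every case some rule has $V(\pi)\le6T^{4/7}$. Hence $D(T)\le6T^{4/7}$, and $\alpha=\frac47$. ∎
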